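\documentclass[a4paper,11pt]{article}
\usepackage[margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\tmax}{t_{\max}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A sharp observation time for the CLD-to-PSD problem\\ with a continuum of spheroid shapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

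\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask whether the Chord Length Distribution (CLD) recorded during a batch crystallization determines the joint distribution of sizes and shapes, when the aspect ratio of the spheroidal crystals ranges over a continuum. We use the CLD model of Brivadis and Sacchelli, with exact data, unknown seeds, unknown nucleation at a given radius $\rmin$, and a known growth rate $G(t)>0$ shared by all shapes. When the admissible aspect ratios form an interval $[\eta_-,\eta_+]$ containing $1$, we prove that the answer is positive if and only if
$\int_0^{\tmax}G(t)\diff t\geq \rmin\log(\eta_+/\eta_-)$.
In a shorter experiment, nucleation can mask seed crystals, and we locate the sizes and shapes concerned. For an arbitrary compact set of aspect ratios, observability holds in arbitrarily small time if and only if no nondegenerate interval of this set contains $1$.
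\end{abstract}

\noindent{\bf Keywords:} Particle Size Distribution, Chord Length Distribution, size--shape distribution, observability, minimal time, Radon transform.

\section{Introduction}

The quality of a crystalline product depends on the sizes and shapes of its particles, and neither is easy to follow inside a reactor. Laser backscattering probes record a Chord Length Distribution (CLD), from which the Particle Size Distribution (PSD) has to be inferred. Inversion methods commonly give all particles the same shape, either prescribed \cite{WHM} or fitted to the data \cite{Ag15}. Images of actual suspensions, however, show a continuous spread of aspect ratios. In \cite{Ag16}, this spread is taken into account by adding a camera to the probe. A second source of information is to be expected: a size--shape distribution has two variables, while a CLD has one. In stereology, the second variable comes from measuring both axes of planar sections, and this identifies the joint distribution of spheroids that are all prolate or all oblate \cite{CO}.

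Brivadis and Sacchelli \cite{BS20} proposed to draw the missing information from the growth of the crystals. They computed the CLD of randomly oriented spheroids and coupled it with a population balance in which seeds and nucleation are unknown. They proved that $H^2$ distributions of spheres and of one prolate shape, with proportional growth rates, are determined by their common CLD on any time window, however short. In \cite{BS21}, they obtained the same conclusion for other pairs of shapes under a geometric condition, with growth rates varying as a power of the size.

Since a time-resolved CLD has two variables, one may hope for much more. \emph{Can time take the place of the camera, and reveal a whole continuum of shapes? If so, how long must the experiment last?} We are not aware of any earlier treatment of these questions. We answer them for exact data, when all shapes share a known growth rate. The two-shape theorems of \cite{BS20,BS21} allow two different rates, so they are not particular cases of ours.

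In section~\ref{sec:static}, we write a spheroid as an explicit mixture of spheres and invert the resulting operator on shape distributions. In section~\ref{sec:dyn}, we add the population balance and state the main results. If the aspect ratios fill an interval $[\eta_-,\eta_+]$ that contains $1$, small time observability fails. The size--shape distribution is determined exactly when the crystals have grown by at least $\rmin\log(\eta_+/\eta_-)$, where $\rmin$ is the radius of the nuclei (Theorem~\ref{th:time}). Before that, we find the region of sizes and shapes in which the seeds are undetermined (Theorem~\ref{th:blind}). Nearly spherical crystals are responsible for the delay: a compact set of shapes is observable in arbitrarily small time unless it includes a nondegenerate interval containing $1$ (Theorem~\ref{th:small}).

The proofs, given in appendix~\ref{app}, view growth as a limited-angle Radon transform perturbed by an unknown source. They borrow two classical devices. One is the moment argument behind Strichartz's local uniqueness theorem for the Radon transform \cite{Str} (see also \cite{AB}). The other is the summation of derivatives of a Gevrey function, as in Tikhonov's null solution of the heat equation \cite{Tik}.

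\paragraph{Notations.} Unless otherwise stated, measures are finite signed Borel measures. A measure \emph{vanishes on} a set if its restriction to this set is zero. We write $\cM$ for the measures with compact support in $(0,\infty)$, and we identify an absolutely continuous measure with its density. The symbols $\mathbb P$ and $\mathbb E$ stand for probability and expectation, and $x_+=\max(x,0)$.

\section{From spheroids to equivalent spheres}\label{sec:static}

\subsection{From the aspect ratio to the apparent radius}

A spheroid of radius $r$ and aspect ratio $\eta>0$ has semi-axes $r$, $r$, $\eta r$. In the model of \cite{BS20,BS21}, the probability that it produces a chord shorter than $\ell$ is
\begin{equation}\label{eq:kernel}
k_\eta(\ell,r)=1-\mathbb E\sqrt{\Big(1-\frac{\ell^2}{4r^2}\alpha_\eta\Big)_+},
\qquad
\alpha_\eta=\frac{\cos^2\phi}{\cos^2\theta+\eta^2\sin^2\theta}+\sin^2\phi,
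\end{equation}
where the orientation $(\phi,\theta)\in[0,2\pi]\times[0,\pi]$ has law $\frac{\sin\theta}{4\pi}\diff\phi\diff\theta$. The random variable $A_\eta=\alpha_\eta^{-1/2}$ lies between $1$ and $\eta$, and
\begin{equation}\label{eq:mix}
k_\eta(\ell,r)=\mathbb E\,k_1(\ell,rA_\eta),
\qquad
k_1(\ell,x)=\mathbb P\big(2x\sqrt{1-U^2}<\ell\big),
\end{equation}
with $U$ uniform on $(0,1)$. The probe thus sees the spheroid as a sphere of random \emph{apparent radius} $rA_\eta$. A reduction to spheres was used by Kellerer \cite{Kel} for other models of random chords. In the present model, the law of $A_\eta$ involves
\[
P(v,\eta)=\frac2\pi\int_0^{\pi/2}\sqrt{v^2\cos^2s+\eta^2\sin^2s}\,\diff s,
\]
which is the perimeter of the ellipse of semi-axes $v$ and $\eta$, divided by $2\pi$.

\begin{lemma}\label{lem:density}
For $\eta\neq1$, the variable $A_\eta$ has density
\[
\frac{P(v,\eta)}{v\sqrt{(v^2-1)(\eta^2-1)}},\qquad v\text{ strictly between $1$ and $\eta$}.
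\]
\end{lemma}

\begin{proof}
Since $|\cos\theta|$ is uniform on $(0,1)$, the variable $Y=\eta^2-(\eta^2-1)\cos^2\theta$ has density $\frac12((\eta^2-1)(\eta^2-y))^{-1/2}$ between $1$ and $\eta^2$. Given $Y=y$, the variable $\alpha_\eta=y^{-1}\cos^2\phi+\sin^2\phi$ has the arcsine density $\frac1\pi((1-a)(a-1/y))^{-1/2}$. Setting $a=v^{-2}$, the conditional density of $A_\eta$ between $1$ and $\sqrt y$ is
$\frac{2\sqrt y}{\pi v}((v^2-1)(y-v^2))^{-1/2}$.
Hence $A_\eta$ has density
\[
\frac{1}{\pi v\sqrt{(v^2-1)(\eta^2-1)}}
\left|\int_{v^2}^{\eta^2}\frac{\sqrt y\,\diff y}{\sqrt{(y-v^2)(\eta^2-y)}}\right|,
\]
and we conclude by substituting $y=v^2\cos^2s+\eta^2\sin^2s$.
\end{proof}

\subsection{From apparent radii back to shapes}

We first record two injectivity properties. The Mellin transform argument is standard in stereology (see, \emph{e.g.}, \cite{JJV}), and case (a) is classical.

\begin{lemma}\label{lem:mellin}
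A measure $\sigma\in\cM$ is zero in each of the following cases:
\begin{itemize}
\item[(a)] $\int k_1(\ell,x)\,\sigma(\diff x)=0$ for all $\ell>0$;
\item[(b)] $\int P(v,\eta)\,\sigma(\diff\eta)=0$ for all $v$ in a nonempty open subinterval of $(0,\infty)$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to find a nonzero positive measure $\gamma$ on $(0,\infty)$ whose multiplicative convolution with $\sigma$ is zero. Indeed, $\int x^{i\xi}\gamma(\diff x)\neq0$ for small real $\xi$, so the entire function $\xi\mapsto\int x^{i\xi}\sigma(\diff x)$ then vanishes identically.

In case (a), take the law of $2\sqrt{1-U^2}$. In case (b), the integral is holomorphic for $|\arg v|<\pi/4$, hence zero for all $v>0$. The function $P(\cdot,1)$ is strictly convex with derivative in $[0,1]$, so $\gamma=\partial_v^2P(\cdot,1)$ is nonnegative, nonzero and integrable. As $P(v,\eta)=\eta P(v/\eta,1)$, two differentiations give $\int\eta^{-1}\gamma(v/\eta)\,\sigma(\diff\eta)=0$, which is the required relation.
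\end{proof}

Define $\cV:\cM\to\cM$ by
\[
(\cV\sigma)(E)=\int\mathbb P(A_\eta\in E)\,\sigma(\diff\eta).
\]

\begin{proposition}[Inversion of $\cV$]\label{prop:V}\leavevmode
\begin{itemize}
\item[(i)] If $\cV\sigma$ vanishes on $(c,\infty)$ with $c\geq1$, or on $(0,c)$ with $c\leq1$, then so does $\sigma$. The operator $\cV$ is injective.
\item[(ii)] Every $w\in C_c^\infty(0,\infty)$ equals $\cV\sigma$ for a continuous function $\sigma\in\cM$. If $w$ is supported in an interval $[\eta_-,\eta_+]$ containing $1$, then so is $\sigma$, and $\|\sigma\|_\infty\leq C(\eta_-,\eta_+)\|w\|_{C^1}$.
\item[(iii)] In the setting of (ii), assume that $\sigma$ does not vanish on $(1,\infty)$. Then $\supp\sigma$ contains $[1,c]$ for some $c>1$, and also for every $c>1$ such that $w=0$ on $(1,c)$. The symmetric statement holds on $(0,1)$.
\end{itemize}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:density} and since $A_1=1$, the operator $\cV$ acts separately on $(0,1)$, $\{1\}$ and $(1,\infty)$, and it is the identity on measures carried by $\{1\}$. Fix one of the two sides and parametrize it by $h(\zeta)=\sqrt{1\pm\zeta^2}$, $\zeta>0$. Choose $Z$ so that the supports under consideration lie in $\{\zeta<Z\}$, with $Z<1$ on the oblate side. The kernel $K(\zeta,\zeta')=P(h(\zeta),h(\zeta'))$ is analytic near $[-Z,Z]^2$ and even in $\zeta$, and $K(\zeta,\zeta)=h(\zeta)$.

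In the variable $\zeta$, write $\sigma$ as $\zeta\rho(\diff\zeta)$, where $\rho$ is finite away from $0$. By Lemma~\ref{lem:density}, the density $w$ of $\cV\sigma$ on the chosen side is given almost everywhere by
\begin{equation}\label{eq:first}
g(\zeta):=\zeta h(\zeta)\,w(h(\zeta))=\int_{(\zeta,Z)}K(\zeta,\zeta')\,\rho(\diff\zeta').
\end{equation}
Differentiating in the sense of distributions on $(0,Z)$ yields a Volterra equation of the second kind,
\begin{equation}\label{eq:second}
h\rho=-g'+\int_{(\zeta,Z)}\partial_\zeta K(\zeta,\zeta')\,\rho(\diff\zeta').
\end{equation}

(i) Suppose that $g=0$ on $(\zeta_0,Z)$. By \eqref{eq:second}, $\rho$ has a density there, which is bounded away from the endpoint $\zeta_0$ and satisfies $|\rho(\zeta)|\leq C\int_\zeta^Z|\rho|$. Gr\"onwall's lemma gives $\rho=0$ on $(\zeta_0,Z)$. Injectivity follows by taking $c=1$ on both sides.

(ii) Now $g$ is a smooth odd function on $[-Z,Z]$, equal to zero near $Z$. Equation \eqref{eq:second} has a unique continuous solution $\rho$ on $[0,Z]$. It satisfies $\|\rho\|_\infty\leq C\|g'\|_\infty$, and the equation shows inductively that $\rho\in C^\infty([0,Z])$. The two members of \eqref{eq:first} have the same derivative and vanish at $Z$, so they agree. The corresponding $\sigma$ has density $\eta\rho(\zeta)$ at $\eta=h(\zeta)$. Since $\partial_\zeta K(0,\cdot)=0$, we find $\rho(0)=-g'(0)=-w(1)$ on both sides, so this density is continuous at $\eta=1$. The claim on the support follows from (i).

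(iii) Suppose that the zeros of $\rho$ accumulate at $0$. Then all derivatives of $\rho$ vanish at $0$. The function $g_0(\zeta)=\int_0^ZK(\zeta,\zeta')\rho(\zeta')\diff\zeta'$ is even and analytic, and for every $n$,
\[
g_0(\zeta)-g(\zeta)=\int_0^\zeta K(\zeta,\zeta')\rho(\zeta')\diff\zeta'=O(\zeta^n)\qquad\text{as }\zeta\to0^+.
\]
Since $g$ is odd, the Taylor series of $g_0$ at $0$ is both even and odd. Hence $g_0=0$, and Lemma~\ref{lem:mellin}(b) gives $\rho=0$, contrary to the assumption. This proves the first claim.

Next, let $g=0$ on $(0,\zeta_0)$, and suppose that $\rho=0$ on a nonempty interval $(\zeta_1,\zeta_2)\subset(0,\zeta_0)$. On this interval, \eqref{eq:first} reads $\int_{\zeta_2}^ZK(\zeta,\zeta')\rho(\zeta')\diff\zeta'=0$. By Lemma~\ref{lem:mellin}(b), $\rho=0$ on $(\zeta_1,Z)$. Then $g=0$ on all of $(0,Z)$, and $\rho=0$ by (i), which is again a contradiction.
\end{proof}

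\section{A minimal time for the continuous-shape CLD-to-PSD problem}\label{sec:dyn}

\subsection{Population balance}

Let $S\subset(0,\infty)$ be a nonempty compact set of admissible aspect ratios. Each crystal keeps its aspect ratio, and its radius grows at a known rate $G(t)$, continuous and positive on $[0,\tmax]$ with $\tmax>0$. Nuclei appear with radius $\rmin>0$. Seeds have radii in $(\rmin,r_s]$, for an arbitrary fixed $r_s>\rmin$, and no crystal leaves the reactor. When the size--shape distribution has a density $\psi(t,r,\eta)$, the model of \cite{BS20} becomes
\begin{equation}\label{eq:pbe}
\frac{\partial\psi}{\partial t}+G(t)\frac{\partial\psi}{\partial r}=0,
\qquad
\psi(0,r,\eta)=\psi_0(r,\eta),
\qquad
\psi(t,\rmin,\eta)=u(t,\eta),
\end{equation}
where $\psi_0$ and $u$ are both unknown. The output is the cumulative CLD
$Q(t,\ell)=\iint k_\eta(\ell,r)\psi(t,r,\eta)\diff r\diff\eta$.
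As in \cite{BS20}, the number of chords recorded per particle is taken constant and absorbed in $\psi$.

To treat all sets $S$ at once, we integrate \eqref{eq:pbe} along characteristics and allow measures. Set
\begin{equation}\label{eq:clock}
\tau(t)=\frac1{\rmin}\int_0^tG(s)\diff s,\qquad T=\tau(\tmax),\qquad B=\frac{r_s}{\rmin}-1.
\end{equation}
The radius of a given crystal at time $t$ is $\rmin(1+\tau(t)-b)$ for a constant $b\in[-B,T]$. For a nucleus, $b\geq0$ is the value of $\tau$ at its birth. For a seed, $b<0$ and the initial radius is $r=\rmin(1-b)$.

A \emph{population} is a measure $\mu$ on $[-B,T]\times S$. It encodes $\psi_0$ and $u$, hence the size--shape distribution at every time. Its cumulative CLD is
\begin{equation}\label{eq:Q}
Q(t,\ell)=\int_{\{b\leq\tau(t)\}}k_\eta\big(\ell,\rmin(1+\tau(t)-b)\big)\,\mu(\diff b,\diff\eta).
\end{equation}
We say that $\mu$ is \emph{invisible} if $Q(t,\ell)=0$ for all $t\in[0,\tmax]$ and $\ell>0$. The system is \emph{observable} if $0$ is the only invisible population. By the Jordan decomposition, this means exactly that distinct nonnegative populations have distinct CLDs.

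\subsection{Observability results}

The following theorem is our main result. All proofs are deferred to appendix~\ref{app}.

\begin{theorem}[Minimal time]\label{th:time}
Consider the model \eqref{eq:clock}--\eqref{eq:Q} with $S=[\eta_-,\eta_+]$, where $\eta_-<\eta_+$ and $1\in S$. The system is observable if and only if
\begin{equation}\label{eq:threshold}
\int_0^{\tmax}G(t)\diff t\ \geq\ \rmin\log\frac{\eta_+}{\eta_-}.
\end{equation}
If \eqref{eq:threshold} fails, there are two distinct nonnegative populations with continuous densities that have the same CLD on $[0,\tmax]$.
\end{theorem}

The threshold does not depend on the bound $r_s$ on the seeds. Below it, large seeds are still determined. To make this precise, set
\[
r_*=\rmin\,\eta_+e^{-T},
\qquad
\lambda(\eta)=\begin{cases}\eta&\text{if }\eta>1,\\ \eta_-&\text{if }\eta\leq1.\end{cases}
\]
We view the seed part $\mu|_{\{b<0\}}$ as a measure in the variables $(r,\eta)$.

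\begin{theorem}[Blind region]\label{th:blind}
Under the assumptions of Theorem~\ref{th:time}, the following holds for every $T>0$.
\begin{itemize}
\item[(i)] The seed part of any invisible population vanishes on $\{r\lambda(\eta)>r_*\}$.
\item[(ii)] Every $(r,\eta)\in(\rmin,r_s)\times(\eta_-,\eta_+)$ with $r\lambda(\eta)<r_*$ belongs to the support of the seed part of an invisible population with continuous density.
\end{itemize}
\end{theorem}

Thus the blind region shrinks exponentially with the accumulated growth, and \eqref{eq:threshold} says that it has become empty. The exponential comes from a compounding effect. In an invisible population, the largest apparent radius must be reached by newborn crystals at all times. These have radius $\rmin$, so their relative growth rate is $G/\rmin$. The next nuclei must therefore look larger still, and this continues until the available shapes run out.

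We now characterize the sets of shapes for which no waiting is needed.

\begin{theorem}[Small time observability]\label{th:small}
Consider the model \eqref{eq:clock}--\eqref{eq:Q} with an arbitrary compact set $S\subset(0,\infty)$. The system is observable for every $T>0$ if and only if there is no nondegenerate interval $J$ with $1\in J\subset S$.
\end{theorem}

Theorems~\ref{th:time} and~\ref{th:small} settle the case of every compact interval. For example, take $\rmin=10^{-4}\,$m and $G=10^{-4}\,$m.h$^{-1}$, the values used for spheres in the simulations of \cite{BS20}. For $S=[1,2]$, the minimal time is $\log2$ hours, about $42$ minutes. For $S=[1.01,2]$ or $S=\{1\}\cup[1.01,2]$, any positive time suffices.

Finally, a loss of observability requires uncertainty on both the seeds and the nuclei.

\begin{proposition}\label{prop:known}
Let $S$ be compact and $T>0$. An invisible population is zero if it vanishes on $\{b<0\}$, or if it vanishes on $I\times S$ for a nonempty open interval $I\subset(0,T)$.
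\end{proposition}

In particular, a phase of growth known to be free of nucleation, however short, restores observability for any $S$, including mixtures of oblate and prolate shapes.

\begin{remark}\label{rem:power}
These four statements remain true when the radii follow the size-dependent law $\dot r=G(t)(\rmin/r)^m$, with a known exponent $m>-1$ and with $T$ as in \eqref{eq:clock}. Integer exponents $m\geq0$ are those considered in \cite{BS21}. The reduction to $m=0$ is given at the end of appendix~\ref{app}.
\end{remark}

\section{Conclusion}

For spheroids with a common known growth rate, exact time-resolved chord lengths can determine a full size--shape distribution, even when seeds and nucleation are unknown. We have computed the minimal duration of the experiment for every compact interval of aspect ratios, and characterized the compact sets for which any duration suffices. Below the threshold \eqref{eq:threshold}, no method based on the CLD and this model alone can recover all populations, whether it relies on regularization or on observers.

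These are uniqueness results, and they give no stability estimate under noise. We also leave open the case of growth rates that vary along a continuum of shapes, and the exact minimal time for a disconnected set $S$ whose component containing $1$ is a nondegenerate interval.

\appendix

\section{Observability analysis}\label{app}

To a population $\mu$, we associate the compactly supported measure $\omega$ on $[-B,T]\times(0,\infty)$ defined by $\int F\diff\omega=\int\mathbb E F(b,A_\eta)\,\mu(\diff b,\diff\eta)$. Equivalently,
\begin{equation}\label{eq:omega}
\omega(E\times\cdot)=\cV\big(\mu(E\times\cdot)\big)\qquad\text{for every Borel set }E\subset[-B,T].
\end{equation}
Since $\cV$ is injective, $\mu$ and $\omega$ vanish on the same strips $\{b\in E\}$. Set
\[
x_\tau(b,v)=v(1+\tau-b).
\]
By \eqref{eq:mix}, $Q(t,\ell)=\int_{\{b\leq\tau\}}k_1(\ell,\rmin x_\tau)\diff\omega$ with $\tau=\tau(t)$. Hence, by Lemma~\ref{lem:mellin}(a), $\mu$ is invisible if and only if
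\begin{equation}\label{eq:bal}
\int_{\{b\leq\tau\}}f(x_\tau)\diff\omega=0
\qquad\text{for all }\tau\in[0,T]\text{ and all continuous }f\text{ on }(0,\infty).
\end{equation}
We call \emph{balanced} any compactly supported measure on $[-B,T]\times(0,\infty)$ that satisfies \eqref{eq:bal}. We first study such measures, then return to populations by means of Proposition~\ref{prop:V}.

\subsection{Constraints on balanced measures}

In the coordinates $(v,v(1-b))$, the level sets of $x_\tau$ are lines of slope $-\tau$. Without the restriction $b\leq\tau$, condition \eqref{eq:bal} would be the vanishing of a Radon transform. The first lemma applies the moment argument of \cite{Str} in a region where this restriction has no effect.

\begin{lemma}[Propagation of the support]\label{lem:prop}
Let $\omega$ be balanced, let $(b_0,v_0)\in\supp\omega$, and let $\max(b_0,0)<\tau_1\leq T$. Then $\supp\omega$ contains a point $(\tau_1,v_1)$ with $v_1\geq v_0(1+\tau_1-b_0)$.
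\end{lemma}

\begin{proof}
Assume the contrary. By compactness, there are $\tau_0\in(0,\tau_1)$ and $0<c<x_{\tau_1}(b_0,v_0)$ such that $\supp\omega$ does not meet $[\tau_0,\tau_1]\times[c,\infty)$. Let $\mathcal F$ be the space of smooth functions on $\R$ that vanish on $(-\infty,c]$.

Let $\tau\in[\tau_0,\tau_1]$. At a point of $\supp\omega$ with $\tau<b\leq\tau_1$, we have $x_\tau<v<c$. Therefore \eqref{eq:bal} gives
\[
\int_{\{b\leq\tau_1\}}f(x_\tau)\diff\omega=0,\qquad f\in\mathcal F,\quad\tau\in[\tau_0,\tau_1],
\]
where the domain of integration no longer depends on $\tau$. We differentiate $n$ times at $\tau_1$. Since $\partial_\tau x_\tau=v$ and $f\mapsto f^{(n)}$ maps $\mathcal F$ onto itself,
\[
\int_{\{b\leq\tau_1\}}v^nf(x_{\tau_1})\diff\omega=0,\qquad f\in\mathcal F,\quad n\geq0.
\]
The map $(b,v)\mapsto(x_{\tau_1},v)$ is a homeomorphism of $\R\times(0,\infty)$. By the Weierstrass theorem, $\omega$ vanishes on the open set $\{b<\tau_1,\ x_{\tau_1}>c\}$. This set contains $(b_0,v_0)$, a contradiction.
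\end{proof}

\begin{corollary}\label{cor:exp}
Let $\omega$ be balanced and supported in $\{v\leq v_+\}$. Every $(b,v)\in\supp\omega$ with $b\leq0$ satisfies $v(1-b)\leq v_+e^{-T}$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:prop} successively at the times $T/n,2T/n,\dots,T$, each time to the point obtained at the previous step. This gives $v_+\geq v(1-b)(1+T/n)^{n-1}$. Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{lem:seedless}
A balanced measure that vanishes on $\{b<0\}$ is zero.
\end{lemma}

\begin{proof}
For $n\geq0$, the function $N_n(\tau)=\int_{\{b\leq\tau\}}v^n\diff\omega$ is bounded and measurable, and zero for $\tau<0$. Take $f(x)=x^n$ in \eqref{eq:bal} and write $(1+\tau-b)^n=1+n\int_b^\tau(1+\tau-s)^{n-1}\diff s$. By Fubini's theorem,
\[
N_n(\tau)+n\int_0^\tau(1+\tau-s)^{n-1}N_n(s)\diff s=0,\qquad\tau\in[0,T].
\]
Gr\"onwall's lemma gives $N_n=0$ on $[0,T]$ for all $n$. These moments determine $\omega$.
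\end{proof}

The next lemma shows that averaging over birth times makes a balanced measure smooth in the other variable.

\begin{lemma}[Smoothing]\label{lem:smooth}
If $\omega$ is balanced and $\varphi\in C_c^\infty(0,T)$, then $\omega_\varphi=\int\varphi(b)\,\omega(\diff b,\cdot)$ belongs to $C_c^\infty(0,\infty)$.
\end{lemma}

\begin{proof}
For $\xi\in\R$ and integers $j\geq0$, set
\[
M_j(\tau)=\int_{\{b\leq\tau\}}v^{i\xi}(1+\tau-b)^{j+i\xi}\diff\omega,\qquad\tau\in[0,T].
\]
Each $M_j$ is bounded uniformly in $\xi$, and $M_0=0$ by \eqref{eq:bal}. Fubini's theorem and an integration by parts in $\tau$ give
\[
-\int_0^T\varphi'M_{j+1}=\int v^{i\xi}\,\omega_\varphi(\diff v)+(j+1+i\xi)\int_0^T\varphi M_j.
\]
Writing this identity for $j=0$, and subtracting it from the general one, we get
\[
\int v^{i\xi}\,\omega_\varphi(\diff v)=-\int_0^T\varphi'M_1,
\qquad
\int_0^T\varphi M_j=\frac1{j+1+i\xi}\int_0^T\varphi'\,(M_1-M_{j+1}).
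\]
By induction on $n$, the second formula shows that $\int_0^T\varphi M_j=O(|\xi|^{-n})$ as $|\xi|\to\infty$, for all $j$ and all $\varphi\in C_c^\infty(0,T)$. By the first formula, the Fourier transform of $\omega_\varphi$ in the variable $\log v$ decreases faster than any power.
\end{proof}

\subsection{Masking a seed by nucleation}

We now show that the bound of Corollary~\ref{cor:exp} is optimal.

\begin{proposition}\label{prop:mask}
Let $b_0\in(-B,0)$, $0<v_-<v_0$ and $v_0(1-b_0)<v_+e^{-T}$. For every small enough $\eps>0$, there is a balanced measure whose density $w(b,v)$ has the following properties:
\begin{itemize}
\item $w$ and all its $v$-derivatives are continuous on $[-B,T]\times(0,\infty)$;
\item $w(b,v)=0$ for $v\notin[v_-,v_+]$;
\item $w(b_0,\cdot)$ is nonzero and supported in $[v_0e^{-\eps},v_0e^{\eps}]$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: Rewriting the condition.}
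We seek $w(b,v)=W(b,\log v)/v$ with $W\in\mathcal C$, where $\mathcal C$ is the space of compactly supported functions on $(-\infty,T]\times\R$ that are continuous together with all derivatives in the second variable $y$. Define
\begin{align*}
\cR W(\tau,y)&=\int_0^\infty W\big(\tau-z,\,y-\log(1+z)\big)\diff z,\\
\cN W(\tau,y)&=\int_0^\infty\frac{z}{1+z}\,W\big(\tau-z,\,y-\log(1+z)\big)\diff z.
\end{align*}
Both operators preserve $\mathcal C$ and commute with $\partial_y$. The image of $W\diff b\diff y$, restricted to $\{b\leq\tau\}$, under $\log x_\tau=y+\log(1+\tau-b)$ has density $\cR W(\tau,\cdot)$. So \eqref{eq:bal} means that $\cR W=0$ on $[0,T]\times\R$. Taking $b=\tau-z$ as the integration variable, we see that $\cR W$ is $C^1$ and
\begin{equation}\label{eq:RN}
(\partial_\tau+\partial_y)\cR W=W+\cN\partial_yW.
\end{equation}

\emph{Step 2: Choosing the seed.}
Let $y_0=\log v_0$ and $y_1=y_0+\log(1-b_0)+2\eps$. Take $\eps$ so small that
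\[
[b_0-\eps,b_0+\eps]\subset(-B,-\eps),
\qquad
[y_0-\eps,\,y_1+T]\subset(\log v_-,\log v_+).
\]
Let $\chi(s)=\exp(-(\eps^2-s^2)^{-2})$ for $|s|<\eps$, and $\chi(s)=0$ otherwise. This is the usual bump function of Gevrey order $3/2$: it satisfies $\|\chi^{(n)}\|_\infty\leq C^{n+1}(n!)^{3/2}$. Let $\vartheta(\tau)$ be smooth, equal to $0$ for $\tau\leq-\eps$ and to $1$ for $\tau\geq0$. Set
\[
W_0(b,y)=\chi(b-b_0)\chi(y-y_0),\qquad
\Phi=-\vartheta\,\cR W_0,\qquad
H=(\partial_\tau+\partial_y)\Phi.
\]
By \eqref{eq:RN}, $H=-\vartheta'\cR W_0-\vartheta(W_0+\cN\partial_yW_0)$. Hence, for a larger constant $C$,
\begin{equation}\label{eq:gevrey}
\|\partial_y^nH\|_\infty\leq C^{n+1}(n!)^{3/2},\qquad n\geq0.
\end{equation}
For $|b-b_0|\leq\eps$ and $\tau\geq-\eps$, we have $1\leq1+\tau-b\leq(1-b_0)+(\tau+\eps)\leq(1-b_0)e^{\tau+\eps}$. It follows that $\Phi$ and $H$ are supported in
\[
D=\{(\tau,y):\ \tau\geq-\eps,\ \ y_0-\eps\leq y\leq y_1+\tau\}.
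\]

\emph{Step 3: Choosing the masking crystals.}
Since $0\leq\log(1+z)\leq z$, the set $D$ is stable under translation by $(z,\log(1+z))$ for $z\geq0$. So if $F\in\mathcal C$ is supported in $D$, then so is $\cN F$. Moreover, since $z/(1+z)\leq z$, an induction gives
\[
|\cN^nF(\tau,y)|\leq\frac{(\tau+\eps)^{2n}}{(2n)!}\|F\|_\infty,\qquad -\eps\leq\tau\leq T.
\]
Consider the series
\[
W_1=\sum_{n\geq0}(-1)^n\cN^n\partial_y^nH.
\]
By \eqref{eq:gevrey}, the $j$-th $y$-derivative of its $n$-th term is bounded by
\[
C^{n+j+1}\big((n+j)!\big)^{3/2}\,\frac{(T+\eps)^{2n}}{(2n)!},
\]
which is summable in $n$ for each $j$. Thus $W_1\in\mathcal C$ is supported in $D$, and $W_1+\cN\partial_yW_1=H$. By \eqref{eq:RN}, $(\partial_\tau+\partial_y)(\cR W_1-\Phi)=0$. Both $\cR W_1$ and $\Phi$ vanish for $\tau\leq-\eps$, so they are equal.

Let $W=W_0+W_1$. Then $\cR W=(1-\vartheta)\cR W_0$ vanishes on $[0,T]\times\R$. By the choice of $\eps$, the support of $W$ lies in $(-B,T]\times(\log v_-,\log v_+)$, and $W(b_0,\cdot)=W_0(b_0,\cdot)$.
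\end{proof}

\subsection{Proofs of the main statements}

\begin{proof}[Proof of Proposition~\ref{prop:known}]
The first case follows from Lemma~\ref{lem:seedless} and \eqref{eq:omega}. In the second case, $\supp\omega$ does not meet $I\times(0,\infty)$. Lemma~\ref{lem:prop}, with $\tau_1\in I$, shows that it contains no point with $b<0$. We are back to the first case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:blind}]
Let $c=\eta_+e^{-T}$, so that the condition $r\lambda(\eta)>r_*$ reads $(1-b)\lambda(\eta)>c$.

(i) Let $\mu$ be invisible. Since $1\in[\eta_-,\eta_+]$, the measure $\omega$ is supported in $\{\eta_-\leq v\leq\eta_+\}$. By Corollary~\ref{cor:exp}, it vanishes on $\{b<0,\ v(1-b)>c\}$. In particular, $\omega$ vanishes on the strip $\{b<0,\ \eta_-(1-b)>c\}$, and so does $\mu$. This settles the shapes $\eta\leq1$.

Next, let $b_1\in(-B,0)$ and $c_1=\max(1,c/(1-b_1))$. Then $\omega$ vanishes on $[-B,b_1]\times(c_1,\infty)$. By \eqref{eq:omega} and Proposition~\ref{prop:V}(i), so does $\mu$. For rational $b_1$, these rectangles cover $\{b<0,\ \eta>1,\ \eta(1-b)>c\}$.

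(ii) Let $b_0=1-r/\rmin$. If $\eta>1$, choose $v_0>\eta$ with $v_0(1-b_0)<c$. If $\eta\leq1$, choose $v_0\in(\eta_-,\eta)$ with $v_0(1-b_0)<c$. Both choices are possible because $(1-b_0)\lambda(\eta)<c$. Let $w$ be given by Proposition~\ref{prop:mask} with $v_\pm=\eta_\pm$, and with $\eps$ so small that $\eta\notin[v_0e^{-\eps},v_0e^\eps]$.

By Proposition~\ref{prop:V}(ii), $\sigma_b=\cV^{-1}w(b,\cdot)$ is a continuous function supported in $S$. The map $b\mapsto w(b,\cdot)$ is continuous in the $C^1$ norm, so $\sigma_b(\eta')$ is jointly continuous in $(b,\eta')$. The population $\mu$ with this density is associated to the balanced measure $w$, hence is invisible.

Now apply Proposition~\ref{prop:V}(iii) to $w(b_0,\cdot)$. The support of $\sigma_{b_0}$ contains $[1,v_0e^{-\eps}]$ if $\eta>1$, and $[v_0e^\eps,1]$ if $\eta\leq1$. In both cases it contains $\eta$. By continuity of the density, $(b_0,\eta)\in\supp\mu$.
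\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
Condition \eqref{eq:threshold} is equivalent to $r_*\leq\rmin\eta_-$. If it holds, every seed satisfies $r\lambda(\eta)>\rmin\eta_-\geq r_*$. By Theorem~\ref{th:blind}(i), an invisible population has no seed part, and it is zero by Proposition~\ref{prop:known}.

If \eqref{eq:threshold} fails, then $r\lambda(\eta)<r_*$ for $r$ slightly above $\rmin$ and $\eta$ slightly above $\eta_-$. Theorem~\ref{th:blind}(ii) provides a nonzero invisible population with continuous density. Its positive and negative parts are the two required populations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Suppose that $1\in[\eta_-,\eta_+]\subset S$ with $\eta_-<\eta_+$. Theorem~\ref{th:time}, applied to this interval, gives a nonzero invisible population whenever $T<\log(\eta_+/\eta_-)$.

Conversely, suppose that $S$ contains no such interval. Let $T>0$, let $\mu$ be invisible, and let $\varphi\in C_c^\infty(0,T)$. The measure $\mu_\varphi=\int\varphi(b)\,\mu(\diff b,\cdot)$ is supported in $S$, and $\cV\mu_\varphi=\omega_\varphi\in C_c^\infty(0,\infty)$ by Lemma~\ref{lem:smooth}. By Proposition~\ref{prop:V}(i)--(ii), $\mu_\varphi$ has a continuous density. If it were nonzero, Proposition~\ref{prop:V}(iii) would place a nondegenerate interval with endpoint $1$ in its support, hence in $S$. So $\mu_\varphi=0$ for every $\varphi$, which means that $\mu$ vanishes on $(0,T)\times S$. Proposition~\ref{prop:known} gives $\mu=0$.
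\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:power}]
Let $p=m+1>0$. We now label crystals by the constant $b$ such that $(r/\rmin)^p=1+p(\tau-b)$, and adjust $B$ accordingly. The $p$-th power of the normalized apparent radius $vr/\rmin$ is $v^p(1+p\tau-pb)$. Hence $\mu$ is invisible if and only if the image of $\omega$ under $(b,v)\mapsto(pb,v^p)$ is balanced on $[0,pT]$.

This change of variables is a smooth increasing bijection in each coordinate, so all results on balanced measures carry over. The inequality in Corollary~\ref{cor:exp}, and its strict version in Proposition~\ref{prop:mask}, now compare $(vr/\rmin)^p$ with $(\eta_+e^{-T})^p$, where $r$ is the initial radius of the seed. They still compare $vr$ with $r_*$, and the four proofs above apply with $r/\rmin$ in place of $1-b$.
\end{proof}

\end{document}
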